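\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\EXP}{\mathsf{EXP}}
\newcommand{\Mem}{\mathsf{Mem}}
\newcommand{\One}{\mathsf{OneSided}}
\newcommand{\Deb}{\mathsf{Debate}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Constant Amount of Knowledge Divergence\\ Gives Debate Its Full Power}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Debaters who know the same things can help a polynomial-time judge decide exactly $\PSPACE$, as can a single prover. Debaters with polynomially many private bits reach $\EXP$. We determine the power of debate between these extremes. In our model each debater receives one initial signal, and all later messages are public. The knowledge divergence is at most $d$ bits if either signal leaves at most $2^d$ possibilities for the other. When one debater knows everything the other knows, each bit of divergence essentially doubles the memory of the computations that can be judged. Among exponential-time computations, space $2^{(1-\varepsilon)d}\poly(n)$ is attainable for every $\varepsilon>0$, and space $2^d\poly(n)$ is an upper bound. When each debater knows something the other does not, an absolute constant number of bits already gives all of $\EXP$. Both positive results come from one protocol. Its honest debaters run in nearly linear time in the length of the computation, it uses no cryptographic assumptions, and it permits black-box queries to human judgment. Its signals contain no information about the question under debate.
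\end{abstract}

\section{Introduction}

Debate is a proposal for supervising AI systems whose work a human cannot check directly. Two systems argue for opposite answers, and a weaker judge picks the winner \citep{irving2018}. A basic question about the proposal is when the second system adds anything. \citet{young2026} argues that this is governed by the \emph{knowledge divergence} between the debaters, and distinguishes shared, one-sided and compositional knowledge. In that analysis knowledge is a subspace, and the main formula takes as given that debate attains the optimum over the sum of the two subspaces. It does not determine what a bounded judge can reliably learn from strategic debaters with a given amount of divergence.

Complexity theory answers this at two extremes. With shared information, debate decides $\PSPACE$ \citep{cks1981,irving2018}, and one prover already suffices for that class \citep{lfkn1992,shamir1992}. If the judge holds a long private conversation with each debater, debate decides $\EXP$ \citep{fk1997}, and nothing more \citep{km1992}. Later work has studied the order of the private conversations \citep{gw2013}, the efficiency of the debaters \citep{crr2013,bc2024,bc2025,li2026}, and the number of bits the judge reads \citep{bc2026}. We know of no earlier characterization in terms of how much the debaters' knowledge differs.

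We give one in Theorem~\ref{thm:main}. First, a \emph{constant} amount of two-sided divergence gives $\EXP$, even though the whole debate is public (Proposition~\ref{prop:two}). Each debater can list a constant number of strings, one of which is everything the opponent was told. Second, $d$ bits of one-sided divergence give the exponential-time computations with about $2^d$ bits of memory, and the constant in the exponent is sharp (Propositions~\ref{prop:one} and~\ref{prop:upper}). In particular, $O(\log n)$ one-sided bits add nothing to $\PSPACE$. Third, we identify what separates the two cases. The quantity that limits debate is the number of states of knowledge compatible with what is \emph{common knowledge}. That number can be exponential even when each debater almost knows the other's signal.

Like Feige and Kilian, we encode memory by low-degree polynomials, search over time steps, and test at a hidden point of a curve. Their protocol spends fresh secrets on every comparison in the search. Ours conducts the search in public and secretly audits one comparison. Three ideas make this possible. The search is arranged so that almost every comparison is one at which the debaters agree although they also dispute that time step or the next. The audited point is derived from the points of the search, so both debaters may be told almost all of the judge's randomness. Finally, an expander lets the judge tolerate a debater who almost knows where the audit is.

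\section{Information Framework}

\subsection{Setup and Notation}

Logarithms are in base two. All parties see an input $x$ of length $n$. The judge is a polynomial-time algorithm with private coins. It first gives a signal $X$ to Alice and a signal $Y$ to Bob. The three parties then exchange polynomially many \emph{public} bits, with the next speaker determined by the public transcript. Finally the judge accepts or rejects. A debater's strategy is an arbitrary randomized function of the input, that debater's signal, and the transcript so far.

A debate \emph{decides} a language if two conditions hold. On members, Alice has a strategy that is accepted with probability at least $3/5$ against every Bob. On nonmembers, Bob has a strategy that holds acceptance to at most $2/5$ against every Alice.

\begin{definition}[Knowledge Divergence]
The \emph{signal graph} on input $x$ is the bipartite graph on the possible values of $X$ and $Y$, with an edge $(a,b)$ whenever $\Pr[X=a,Y=b]>0$. A debate has \emph{divergence at most $d(n)$} if all degrees are at most $2^{d(n)}$. It is \emph{one-sided} if $X$ determines $Y$. We call the connected components of the graph \emph{cells}.
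\end{definition}

Divergence at most $d$ implies that the conditional entropies $H(X\mid Y)$ and $H(Y\mid X)$ are at most $d$. Divergence zero means that each signal determines the other. The cell is what is common knowledge in the sense of \citet{aumann1976}.

\begin{definition}[Debate and Memory Classes]
$\Deb[d]$ is the class of languages decided by debates of divergence at most $d$, and $\One[d]$ is the class decided by one-sided such debates. $\Mem[d]$ is the class decided by a deterministic machine that runs simultaneously in time $2^{\poly(n)}$ and space $2^{d(n)}\poly(n)$.
\end{definition}

\subsection{Main Result}

\begin{theorem}[The Value of Knowledge Divergence]
\label{thm:main}
Let $d:\mathbb N\to\mathbb N$ be polynomially bounded and computable in time $\poly(n)$.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Shared knowledge.} $\Deb[0]=\PSPACE$.
\item \textbf{One-sided knowledge.} For every constant $\varepsilon\in(0,1)$,
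\[
\Mem[(1-\varepsilon)d]\subseteq\One[d]\subseteq\Mem[d].
\]
\item \textbf{Two-sided knowledge.} There is an absolute constant $d_0$ such that
\[
\Deb[d_0]=\EXP .
\]
One may take $d_0=122$.
\end{enumerate}
All three statements hold relative to every oracle, provided all machines ask queries of polynomial length.
\end{theorem}

Part (i) is known and is included for comparison. Section~\ref{sec:protocol} constructs the protocol behind (ii) and (iii), and Section~\ref{sec:regimes} completes the proof.

\begin{remark}[Scaling regimes]
One-sided debate decides exactly $\PSPACE$ as long as $d=O(\log n)$. Beyond that point it captures all computations of length $2^{(1-\varepsilon)d}$, and much longer ones that fit in that much memory. Two-sided debate reaches its maximum power at constant $d$.
\end{remark}

\section{Debate with One Hidden Audit}
\label{sec:protocol}

Fix a deterministic multitape Turing machine with time bound $T$ and space bound $S\le T$, both known to the judge. It may ask an oracle questions of length $\poly(n)$. Alice claims that it accepts $x$, and Bob claims that it rejects.

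The audit works as follows. Alice commits to a hash of the encoded memory at one point $z$. A hidden coin decides whether her commitment must \emph{match} or \emph{differ from} what Bob eventually says about $z$. If Bob always tells the truth, she passes with probability at most $1/2$. If Bob's claim is false, we force him to tell the truth about $z$ in the first case and to lie about it in the second, so that a truthful Alice passes either way. The use of two indistinguishable challenges is in the spirit of the graph nonisomorphism protocol of \citet{gmw1991}.

\subsection{Computation as a Sequence of Polynomials}

Let $\mu=\log S+O(1)$ be an integer such that the work tapes fit in $2^\mu$ bits. Fix an integer $\eta\ge1$, and put $h=2^\eta$ and $m=\lceil\mu/\eta\rceil$. Let $\F$ be a field of characteristic two with at least $h$ elements. Throughout, $h$ and $|\F|$ will be $\poly(\log T)$.

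\begin{lemma}
\label{lem:normal}
There are an integer $L=O(\log T)$ that does not depend on $\eta$ or $\F$, a set $E\subseteq\F^m$ of size $\mu+1$ containing $0$, and for $0\le t\le 2^L$ a string $\rho_t$ of length $\poly(n,\log T)$ and a polynomial $f_t:\F^m\to\F$ of degree less than $h$ in each variable, with these properties.

The string $\rho_0$ is known, $f_0=0$, and $\rho_{2^L}$ records the machine's answer. Each $f_t(0)$ is a bit, and
\begin{equation}
\label{eq:step}
(\rho_{t+1},\delta,e)=\Phi(\rho_t,f_t(0)),\qquad
f_{t+1}(y)=f_t(y+e)+\delta\,\chi(y+e),
\end{equation}
where $\delta\in\{0,1\}$ and $e\in E$. The maps $\Phi$ and $\chi$ are computable in time $\poly(n,\log T)$, given $x$ and at most one oracle query. Any $\rho_t$ or $f_t(y)$ is computable in time $T\cdot\poly(n,\log T)$.
\end{lemma}

\begin{proof}
Let $\mathbb H\subseteq\F$ be an additive subgroup of size $h$. Choose $\mu$ vectors in $\mathbb H^m$ that are independent over $\F_2$, and let $E$ consist of these and $0$. Store the work tapes in a table $M:\mathbb H^m\to\{0,1\}$, initially zero, at addresses in the $\F_2$-span of $E$. A register $\rho$ holds the control state, head positions, query tape, some scratch bits, and an offset $o$ in that span.

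In one \emph{move} we read $M(o)$, flip it if $\delta=1$, add some $e\in E$ to $o$, and update the register. Any address can be reached in $\mu$ moves, so a step of the machine takes $O(\mu)$ moves. After the machine halts, moves change nothing. Hence $2^L=O(\mu T)$ moves suffice. This defines $\Phi$, which we extend arbitrarily to malformed registers.

Let $f_t$ be the unique polynomial of individual degree less than $h$ that agrees on $\mathbb H^m$ with $y\mapsto M(y+o)$ after $t$ moves. Let
$\chi(y)=\prod_{l=1}^m\prod_{a\in\mathbb H\setminus\{0\}}(y_l+a)/a$, which on $\mathbb H^m$ is the indicator of $0$. The two sides of the second identity in \eqref{eq:step} agree on $\mathbb H^m$ and have individual degree less than $h$, so they are equal. The last claim follows by running the moves and interpolating from the $O(S)$ stored bits.
\end{proof}

\subsection{The Public Search}

Let $R$ be the least power of two with $R\ge400(L+1)$, and let $K=R^2$. The judge holds points $r_1,\ldots,r_K\in\F^m$. The search consists of \emph{probes}. The $i$th probe concerns a time $t_i$ determined by the transcript so far, and has four messages.
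\begin{enumerate}
\item Alice announces a seven-bit \emph{tag} $c_i$.
\item The judge announces $r_i$.
\item Bob states values $\rho^{(i)}$ and $b_i$ for $\rho_{t_i}$ and $f_{t_i}(r_i)$.
\item Alice either objects to this statement or lets it stand.
\end{enumerate}
A statement is \emph{contested} if Alice objected to it. Bob's opening claim, that $\rho_{2^L}$ records rejection, also counts as a contested statement. A time is contested if some statement about it is.

The probes are scheduled by calling $\mathrm{Search}(0,2^L)$. The procedure $\mathrm{Search}(t^-,t^+)$, a recursion in the style of \citet{savitch1970}, is as follows.
\begin{itemize}
\item If $t^+=t^-+1$, probe time $t^-$ repeatedly until Alice objects.
\item Otherwise let $t=(t^-+t^+)/2$. Probe time $t$ until Alice objects or $R$ probes have been made. If she did not object, call $\mathrm{Search}(t,t^+)$. Then, in either case, call $\mathrm{Search}(t^-,t)$.
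\end{itemize}
If Alice objects to a statement about time $0$, the debate ends: the judge checks the statement, and Alice wins exactly when it is false. Otherwise the search is cut off after $K$ probes. At the cutoff, call probe $i$ \emph{good} if Alice let it stand and at least one of the times $t_i$ and $t_i+1$ is contested.

\begin{lemma}
\label{lem:good}
In every transcript that reaches the cutoff, at most $K/100$ probes are not good.
\end{lemma}

\begin{proof}
By induction, $t^+$ is contested when $\mathrm{Search}(t^-,t^+)$ is called, and $t^-$ is contested when it returns. Consider a probe that Alice let stand. If it was made by a call with $t^+=t^-+1$, it is good. If it was made by any other call that has returned, it is good because the midpoint of that call is contested. At most $L$ calls of the second kind are unfinished at the cutoff. They account for at most $LR$ probes.

It remains to count objections. Call an invocation \emph{full} if it probed its midpoint $R$ times without objection. There are at most $K/R=R$ full invocations, each with at most two children. Every other invocation has at most one child and itself receives at most one objection. These other invocations form paths with at most $L+1$ vertices, each starting at the root or at a child of a full invocation. So there are at most $(L+1)(2R+1)$ objections. The total is at most $4(L+1)R\le K/100$.
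\end{proof}

\subsection{The Judge's Randomness}

Put $P=(K+1)(\mu+1)$ and $\Delta=\mu hP$. Take $|\F|$ to be the least power of two that is at least $400(\mu+K)Ph$.

Set $r_0=0$. Fix distinct nodes $\nu_{i,e}\in\F$ for $0\le i\le K$ and $e\in E$, and let $\lambda_{i,e}$ be their Lagrange polynomials, of degree less than $P$. Define the curve
\begin{equation}
\gamma(\xi)=\sum_{i=0}^K\sum_{e\in E}\lambda_{i,e}(\xi)\,(r_i+e).
\end{equation}
Then $\gamma(\nu_{i,e})=r_i+e$, and $f_t\circ\gamma$ has degree at most $\Delta$. By \eqref{eq:step}, the pair $(\rho_t,f_t\circ\gamma)$ efficiently determines
\begin{equation}
\label{eq:implied}
\rho_t,\quad \rho_{t+1},\quad\text{and}\quad f_t(r_l),\ f_{t+1}(r_l)\ \text{ for all }1\le l\le K.
\end{equation}

The coefficient of $r_j$ in $\gamma(\xi)$ is the scalar $\Lambda_j(\xi)=\sum_e\lambda_{j,e}(\xi)$. This is a nonzero polynomial, since $\Lambda_j(\nu_{j,0})=1$. Together $\Lambda_1,\ldots,\Lambda_K$ have at most $KP$ roots. Fix a set $\F^\circ\subseteq\F$ of size $|\F|/4\ge100\Delta$ that contains none of them.

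For $k,y\in\F$, let $\varphi_k(y)$ be the first seven coordinates of $ky$ in a fixed basis of $\F$ over $\F_2$. For $y\ne y'$ and uniform $k$, the probability that $\varphi_k(y)=\varphi_k(y')$ is $2^{-7}$.

An \emph{audit} is a triple $u=(j,s,k)$ in the set $U=[K]\times\F^\circ\times\F$. The size $|U|=(R|\F|/2)^2$ is a perfect square. On every square number of vertices there is an explicit $8$-regular multigraph whose nontrivial eigenvalues have absolute value at most $5\sqrt2$ (the Margulis--Gabber--Galil graph; see \citealp[Section~8]{hlw2006}). Let $\mathcal G$ be the bipartite double cover of its $38$th power, with $U$ as its left side. Its degree is $D=2^{114}$. Since $(5\sqrt2/8)^{38}<0.01$, the expander mixing lemma bounds the number of edges between a left set $A$ and a right set $A'$ by
\begin{equation}
\label{eq:mixing}
D\,\frac{|A||A'|}{|U|}+0.01\,D\sqrt{|A||A'|}.
\end{equation}

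\begin{lemma}
\label{lem:assign}
Given $Z\subseteq U$ with $|Z|\le0.03|U|$, one can in deterministic time $\poly(|U|)$ assign each edge incident to $Z$ to one of its endpoints, so that no vertex receives more than $0.07D$ edges.
\end{lemma}

\begin{proof}
By \eqref{eq:mixing}, every nonempty subgraph induced by some $A\subseteq Z$ and some right set $A'$ has average degree at most $0.06D+0.01D$. Start with $Z$ and the whole right side. Repeatedly take the first vertex of minimum degree, assign its remaining edges to it, and delete it.
\end{proof}

Before the debate, the judge draws the following independently and uniformly:
\begin{itemize}
\item the points $r=(r_1,\ldots,r_K)$;
\item an edge of $\mathcal G$, with left endpoint $u=(j,s,k)$ and right endpoint $v$;
\item a pad $\omega\in\{0,1\}^7$;
\item a coin $\sigma\in\{\mathrm{match},\mathrm{differ}\}$.
\end{itemize}
It then sets
\begin{equation}
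\label{eq:z}
z=\begin{cases}r_j&\text{if }\sigma=\mathrm{match},\\ \gamma(s)&\text{if }\sigma=\mathrm{differ}.\end{cases}
\end{equation}
Write $r_{-j}$ for the list $r$ with $r_j$ omitted, and define
\begin{equation}
W_A=(u,\omega,z,r_{-j}),\qquad W_B=(r,v).
\end{equation}
Signals are \emph{admissible} if $X$ is a function of $W_A$ that includes $(j,k,\omega,z)$, and $Y$ is a function of $W_B$.

\subsection{The Verdict}

At the cutoff all of $r$ is public. For every good probe $i$, Bob announces a polynomial $g_i$ and Alice announces a polynomial $g_i'$. Each is given by $\Delta+1$ coefficients and is claimed to equal $f_{t_i}\circ\gamma$. The judge applies the first of the following rules that names a winner.

\begin{enumerate}[label=(V\arabic*)]
\item For each good $i$, compute the values \eqref{eq:implied} at $t=t_i$, using $(\rho^{(i)},g_i)$ in place of $(\rho_t,f_t\circ\gamma)$. If some $g_i(\nu_{0,0})$ is not a bit, or some computed value conflicts with a contested statement, Alice wins.
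\item If $g_i=g_i'$ for some good $i$, Bob wins.
\item Let $Z$ be the set of audits $(i,s',k')$ such that either $i$ is not good, or $i$ is good and $\varphi_{k'}(g_i(s'))=\varphi_{k'}(g_i'(s'))$. Apply Lemma~\ref{lem:assign} to $Z$. If $u\in Z$, Alice wins when the sampled edge is assigned to $u$, and Bob wins when it is assigned to $v$.
\item If $\sigma=\mathrm{match}$, Alice wins when $c_j\oplus\omega=\varphi_k(b_j)$. If $\sigma=\mathrm{differ}$, she wins when $c_j\oplus\omega\ne\varphi_k(g_j(s))$. Otherwise Bob wins.
\end{enumerate}

Lemma~\ref{lem:assign} does apply in (V3). At that stage $g_i\ne g_i'$ for all good $i$, so Lemma~\ref{lem:good} gives
\[
\frac{|Z|}{|U|}\le\frac1{100}+\frac{\Delta}{|\F^\circ|}+2^{-7}\le0.03 .
\]
The set $Z$ and the assignment depend only on the public transcript.

\begin{proposition}[Correctness of the Audit]
\label{prop:audit}
Suppose the signals are admissible. If the machine accepts, Alice can win with probability at least $0.93$. If it rejects, Bob can hold her winning probability to at most $0.57$. Apart from forming the signals from $W_A$ and $W_B$, the judge runs in time $\poly(n,\log T)$ and makes $O(\log^2T)$ oracle queries. The honest debaters run in time $T\cdot\poly(n,\log T)$.
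\end{proposition}

\begin{proof}
\emph{The machine accepts.}
Alice sends the tag $c_j=\omega\oplus\varphi_k(f_{t_j}(z))$ at probe $j$, and fresh uniform tags at all other probes. She objects exactly to false statements, and she announces $g_i'=f_{t_i}\circ\gamma$. Every contested statement is then false, and every statement she lets stand is true. In particular, she wins if the debate ends at time $0$.

Suppose the cutoff is reached. If $g_i=g_i'$ for a good $i$, then the values computed from probe $i$ in (V1) are all true. They therefore conflict with a contested statement about $t_i$ or $t_i+1$, and Alice wins. So she never loses by (V2).

Suppose (V4) is reached, so that $u\notin Z$ and $j$ is good. If $\sigma=\mathrm{match}$, then $b_j=f_{t_j}(r_j)=f_{t_j}(z)$, and she wins. If $\sigma=\mathrm{differ}$, then
\[
c_j\oplus\omega=\varphi_k(f_{t_j}(\gamma(s)))=\varphi_k(g_j'(s))\ne\varphi_k(g_j(s)),
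\]
and she wins again. Thus she loses only if the sampled edge is assigned to $v$ in (V3).

We may give Bob all of $W_B$. Condition on $r$, the edge and $\sigma$. The pad remains uniform, and it enters the transcript only through $c_j$. Hence each tag, including $c_j$, is uniform given the preceding transcript. Alice's other messages are functions of the public transcript, and the judge's messages are the points $r_i$. The conditional law of the transcript therefore depends only on $(r,v)$. It follows that, given $(r,v)$ and the transcript, the sampled edge is uniform among the $D$ edges at $v$. At most $0.07D$ of these are assigned to $v$.

\emph{The machine rejects.}
Bob ignores his signal and always tells the truth. Alice cannot win at time $0$ or by (V1). We may give her all of $W_A$. Given $u$, the choice of the edge at $u$ is independent of the transcript. So she wins by (V3) with probability at most $0.07$.

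For (V4), fix $u$, $\omega$, $r_{-j}$ and either value of $\sigma$. The map $r_j\mapsto z$ is a bijection of $\F^m$. It is the identity in one case, and it is multiplication by $\Lambda_j(s)\ne0$ followed by a translation in the other. Thus $z$ is uniform in both cases, and $W_A$ is independent of $\sigma$.

Let $\mathcal E$ be the event that probe $j$ takes place and $c_j\oplus\omega=\varphi_k(f_{t_j}(z))$. The tag $c_j$ is sent before $r_j$ is announced. The transcript up to and including $c_j$ is therefore a function of $W_A$ and Alice's coins, and so $\mathcal E$ is independent of $\sigma$. Since Bob is truthful, the value of his that (V4) uses is $f_{t_j}(z)$ in both cases. Alice's probability of winning by (V4) is thus at most
\[
\Pr[\mathcal E,\ \sigma=\mathrm{match}]+\Pr[\neg\mathcal E,\ \sigma=\mathrm{differ}]=\tfrac12 .
\]

\emph{Efficiency.}
We have $K=O(\log^2T)$, and $|\F|$, $\Delta$ and $|U|$ are $\poly(\log T)$. The judge evaluates $\Phi$ at most $K$ times. Each honest debater computes $\poly(\log T)$ values of the form $\rho_t$ or $f_t(y)$.
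\end{proof}

To meet our thresholds, the judge accepts with probability $11/16$ if Alice wins, and rejects if Bob wins. This works because $0.93\cdot\frac{11}{16}>\frac35$ and $0.57\cdot\frac{11}{16}<\frac25$.

\section{Regimes of Knowledge Divergence}
\label{sec:regimes}

The one-sided and two-sided results use this same protocol. They differ in what the debaters are told at the start and in the choice of $\eta$.

\subsection{Two-Sided Knowledge}

\begin{proposition}[Constant Divergence]
\label{prop:two}
Every time-$T$ computation has a debate of divergence at most $122$, with the running times of Proposition~\ref{prop:audit}.
\end{proposition}

\begin{proof}
Take $\eta=1$, $X=W_A$ and $Y=W_B$.

Given $Y=(r,v)$, there are at most $D$ choices for $u$, $2^7$ for $\omega$, and two for $\sigma$. These determine $X$. So at most $2^8D=2^{122}$ values of $X$ are possible.

Given $X=(u,\omega,z,r_{-j})$, there are at most $D$ choices for $v$ and two for $\sigma$. For each $\sigma$, equation \eqref{eq:z} has exactly one solution $r_j$. So at most $2D$ values of $Y$ are possible.
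\end{proof}

\begin{remark}
The expander is needed only to pass from a slowly growing divergence to a constant one. If Bob is told $r$ but not $v$, Alice's signal leaves at most two possibilities for his, and his leaves $\poly(\log T)$ possibilities for hers.
\end{remark}

\subsection{One-Sided Knowledge}

\begin{proposition}[One Short Secret]
\label{prop:one}
For every constant $\varepsilon>0$, every computation in time $T$ and space $S$ has a one-sided debate of divergence at most
\[
(1+\varepsilon)\log S+O_\varepsilon(\log\log T),
\]
with the running times of Proposition~\ref{prop:audit}.
\end{proposition}

\begin{proof}
Give Alice $(j,k,\omega,z)$ and give Bob nothing. Let $Q=800(\mu+K)P$. This number is $\poly(\log T)$, does not depend on $\eta$, and satisfies $|\F|\le Qh$. Choose $\eta=\lceil\varepsilon^{-1}\log Q\rceil$. Then $h=\poly(\log T)$ and $\log|\F|\le(1+\varepsilon)\eta$. The length of Alice's signal is
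\[
\log K+7+(m+1)\log|\F|\le\log K+7+(1+\varepsilon)(\mu+2\eta).\qedhere
\]
\end{proof}

\subsection{Limits of Debate Near Common Knowledge}

We now show that small cells make a debate solvable in small space. The algorithm is a recursive form of the decomposition method of \citet{bjb2014}, with the gradient rule of \citet{zinkevich2003} at each decision. We give a full proof because we need simultaneous bounds on time, space and precision.

\begin{proposition}[Small Cells]
\label{prop:upper}
Suppose that $\theta\ge n$ bounds the judge's number of coins, its work space, and the lengths of the signals and the transcript. Suppose that every cell has at most $w$ vertices on each side. Then a number $\widehat V$ with the following properties can be computed simultaneously in time $2^{O(\theta^2)}$ and space $w\cdot\poly(\theta)$. If Alice can guarantee acceptance with probability at least $c$, then $\widehat V\ge c$. If Bob can hold acceptance to at most $c$, then $\widehat V\le c+1/16$.
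\end{proposition}

\begin{proof}
There are at most $2^\theta$ cells, and we may assume $w\le2^\theta$. Pad transcripts to length $\theta$. Fix a cell, with sides $A$ and $B$. For a complete transcript $\tau$, let $M_\tau(a,b)$ be the probability that the judge deals $(a,b)$ and, when fed the debaters' bits from $\tau$, produces its own bits of $\tau$ and accepts. Each entry can be computed by enumerating the coins.

\emph{A recursion for the value.}
For a prefix $\tau$ and nonnegative vectors $p\in\R^A$ and $q\in\R^B$, define
\[
V_\tau(p,q)=\begin{cases}
p^{\top}M_\tau q&\text{if $\tau$ is complete},\\[2pt]
V_{\tau0}(p,q)+V_{\tau1}(p,q)&\text{if the judge speaks},\\[2pt]
\max_{p^0+p^1=p}\bigl[V_{\tau0}(p^0,q)+V_{\tau1}(p^1,q)\bigr]&\text{if Alice speaks},\\[2pt]
\min_{q^0+q^1=q}\bigl[V_{\tau0}(p,q^0)+V_{\tau1}(p,q^1)\bigr]&\text{if Bob speaks}.
\end{cases}
\]
Splits are into nonnegative vectors, and the optima are attained by continuity. Let $V^*$ be the sum of $V_\emptyset(\mathbf1,\mathbf1)$ over all cells.

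Fix a strategy of Alice. Let $p_\tau(a)$ be the product of the probabilities with which she sends her bits of $\tau$ when she holds $a$. Working down from the root in each cell, let Bob split his vector $q_\tau$ by a minimizer at $(p_\tau,q_\tau)$. The ratios $q_{\tau i}(b)/q_\tau(b)$, chosen arbitrarily when the denominator is zero, define a strategy for him. By induction from the leaves, the probability of acceptance with this cell and a transcript extending $\tau$ is at most $V_\tau(p_\tau,q_\tau)$. So Alice cannot guarantee more than $V^*$. Symmetrically, Bob cannot hold acceptance below $V^*$. It suffices to compute $\widehat V\in[V^*,V^*+1/16]$.

\emph{Linear certificates.}
Put $G=4^\theta$ and $N=32^{2\theta+2}$. We define a procedure $\mathrm{Solve}(\tau,p,q)$ for vectors with entries in $[0,1]$. If $\ell$ bits remain after $\tau$, it returns $\alpha\in\R^A$ and $\beta\in\R^B$, with entries in $[0,2^\ell w]\subseteq[0,G]$, such that
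\begin{align}
V_\tau(p',q)&\le\ip{p'}{\alpha}\quad\text{for all }p'\ge0,\label{eq:a}\\
V_\tau(p,q')&\ge\ip{q'}{\beta}\quad\text{for all }q'\ge0,\label{eq:b}\\
\ip p\alpha-\ip q\beta&\le\epsilon_\ell:=(2^\ell-1)\,2wG/\sqrt N.\label{eq:c}
\end{align}
At a leaf, return $M_\tau q$ and $M_\tau^\top p$. When the judge speaks, solve both children and add the results. The required properties are immediate in these cases.

When Alice speaks, start from $\pi^1=0\in[0,1]^A$ and do the following for $t=1,\ldots,N$. Put $p^{t,1}_a=\pi^t_ap_a$ and $p^{t,0}=p-p^{t,1}$. For $i=0,1$, compute $(\alpha^{t,i},\beta^{t,i})=\mathrm{Solve}(\tau i,p^{t,i},q)$. Let $\delta^t=\alpha^{t,1}-\alpha^{t,0}$. Obtain $\pi^{t+1}$ from $\pi^t+\delta^t/(G\sqrt N)$ by clipping each entry to $[0,1]$ and rounding down to a multiple of $1/N$. Finally return
\[
\alpha_a=\max_{i\in\{0,1\}}\frac1N\sum_t\alpha^{t,i}_a,\qquad
\beta=\frac1N\sum_t(\beta^{t,0}+\beta^{t,1}).
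\]
The entries lie in the stated range. Averaging \eqref{eq:a} for the children gives $V_{\tau i}(p',q)\le\ip{p'}\alpha$ for both $i$ and all $p'\ge0$, which proves \eqref{eq:a} at $\tau$. Each $(p^{t,0},p^{t,1})$ is a feasible split, so $V_\tau(p,q')\ge\ip{q'}{\beta^{t,0}+\beta^{t,1}}$ for every $t$. This proves \eqref{eq:b}.

For \eqref{eq:c}, fix $a$ and $i\in\{0,1\}$. Clipping does not increase the distance to $i$, and rounding adds at most $2/N$ to its square. Since $|\delta_a^t|\le G$,
\[
(\pi_a^{t+1}-i)^2\le(\pi_a^t-i)^2-\frac{2\delta_a^t(i-\pi_a^t)}{G\sqrt N}+\frac3N .
\]
Summing over $t$ gives $\frac1N\sum_t\delta_a^t(i-\pi_a^t)\le2G/\sqrt N$. Also
\[
\delta_a^t(i-\pi_a^t)=\alpha_a^{t,i}-(1-\pi_a^t)\alpha_a^{t,0}-\pi_a^t\alpha_a^{t,1}.
\]
Take the maximizing $i$ for each $a$, multiply by $p_a$, and sum. Using \eqref{eq:c} for the children, we obtain
\[
\ip p\alpha\le\frac1N\sum_{t,i}\ip{p^{t,i}}{\alpha^{t,i}}+\frac{2wG}{\sqrt N}
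\le\ip q\beta+2\epsilon_{\ell-1}+\frac{2wG}{\sqrt N}=\ip q\beta+\epsilon_\ell .
\]
Bob's turns are symmetric, with descent in place of ascent and a minimum in place of the maximum.

Let $\widehat V$ be the sum over all cells of $\ip{\mathbf1}\alpha$, where $\alpha$ is returned by $\mathrm{Solve}(\emptyset,\mathbf1,\mathbf1)$. Then
\[
0\le\widehat V-V^*\le2^\theta\epsilon_\theta\le2\cdot32^\theta/\sqrt N=1/16 .
\]

\emph{Resources.}
Each split or average adds $O(\theta)$ bits of precision, so all numbers are dyadic rationals with $O(\theta^2)$ bits. Each level of the recursion stores $O(w)$ of them, since it needs only running sums. There are at most $(2N)^{\theta+1}=2^{O(\theta^2)}$ calls per cell. To enumerate the cells, run a breadth-first search from each possible signal of Alice, and process the resulting cell only if that signal is her least one in it. This stores at most $2w$ signals.
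\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
At divergence zero, every cell is one edge. In a one-sided debate, every cell is a star with at most $2^d$ leaves. In any debate, cells have size at most $2^{\poly(n)}$. Proposition~\ref{prop:upper} gives all three upper bounds, by comparing $\widehat V$ with $1/2$.

The lower bound in (i) is the usual bisection debate. Alice states the configuration at the middle of a disputed interval, Bob chooses a half, and the judge checks the single step that remains. The lower bound in (iii) is Proposition~\ref{prop:two} with $T=2^{\poly(n)}$.

For (ii), take a machine with time $2^{\poly(n)}$ and space $2^{(1-\varepsilon)d}\poly(n)$. Proposition~\ref{prop:one} gives divergence at most $(1-\varepsilon^2)d+C\log n$ for a constant $C$. This is at most $d$ at lengths where $d\ge C\varepsilon^{-2}\log n$. At the other lengths the space bound is polynomial, and the judge uses the bisection debate with no signals.

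Every step of the argument treats the oracle as a black box, which gives the last statement of the theorem.
\end{proof}

The constant in part (iii) cannot be replaced by a vanishing amount of entropy.

\begin{corollary}[A Transition at Constant Entropy]
\label{cor:entropy}
Debates in which $H(X\mid Y)$ and $H(Y\mid X)$ are at most $1/40$ decide exactly $\PSPACE$. Debates in which both are at most $122$ decide exactly $\EXP$.
\end{corollary}

\begin{proof}
Only the upper bound in the first statement remains to be shown. Let each debater guess the most likely value of the other's signal, breaking ties lexicographically. For any distribution with largest probability $p$, we have $1-p\le\log(1/p)$, and $\log(1/p)$ is at most the entropy. So each guess fails with probability at most $1/40$. The pairs on which both guesses are right form a matching.

Modify the judge so that outside this matching it gives both debaters a new dummy signal and rejects. The new judge runs in polynomial space, and its cells are single edges. Alice still guarantees $0.55$ on members, and Bob still holds acceptance to $0.4$ on nonmembers. Apply Proposition~\ref{prop:upper} with $w=1$.
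\end{proof}

\section{Connection to Principal Angles}

\citet{young2026} measures divergence by the principal angles between two representation subspaces. Our model has a natural counterpart. In the space of real functions of $(X,Y)$, with inner product $\mathbb E[fg]$, let $V_A$ be the functions of $X$ and $V_B$ the functions of $Y$. Shared knowledge means $V_A=V_B$, and one-sided knowledge means $V_B\subseteq V_A$. The intersection $V_A\cap V_B$ consists of the functions that are constant on cells.

\begin{proposition}[Orthogonal Private Knowledge]
\label{prop:angles}
Suppose a debate has divergence at most $d$, and on every input each principal angle between $V_A$ and $V_B$ is $0$ or $\pi/2$. Then the language it decides is in $\Mem[d]$.
\end{proposition}

\begin{proof}
Under the hypothesis, the product of the orthogonal projections onto $V_A$ and $V_B$ is the projection onto $V_A\cap V_B$. Apply this to the indicator of $Y=b$. For every $a$ in the cell of $b$, we find that $\Pr[Y=b\mid X=a]$ equals the probability of $Y=b$ given the cell, which is positive. So each cell is a complete bipartite graph and has at most $2^d$ vertices on each side. Now apply Proposition~\ref{prop:upper}.
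\end{proof}

Thus a debate of constant divergence can go beyond $\PSPACE$ only by using angles strictly between $0$ and $\pi/2$. Adding a few independent private bits to a common body of knowledge is not enough. In Proposition~\ref{prop:two}, each debater has only a few candidates for the other's signal, but each candidate has further candidates, and iterating this can change the list $r$ one entry at a time.

\section{Discussion}

Theorem~\ref{thm:main} supports Young's thesis that knowledge divergence governs the value of debate, in a model where either debater may lie arbitrarily. It also reveals a source of value other than the pooling of relevant facts. Our signals are generated without looking at the question, and each honest debater can compute the answer alone. Divergence helps because it lets the judge test whether a debater is holding to one account of the computation.

The theorem also bears on efficient oversight. In the doubly efficient debates of \citet{bc2024}, a general computation is handled by having a debater write out its whole transcript, which the judge then inspects at a few places. Proposition~\ref{prop:two} keeps the honest debaters nearly linear while making the entire exchange of length $\poly(n,\log T)$. Short exchanges for general computations were previously obtained with private conversations \citep{fk1997} or collision-resistant hashing \citep{crr2013}.

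The difference between knowing almost the same things and having common knowledge is familiar from information theory \citep{gk1973} and from coordination games \citep{rubinstein1989}. Here it appears in a zero-sum game, where it accounts for the whole gap between $\PSPACE$ and $\EXP$.

Finally, algorithms that decompose imperfect-information games store one number for each private state consistent with the public history \citep{bjb2014}. Proposition~\ref{prop:one} gives evidence that this cost is essentially necessary. Approximating the value of a succinctly described game with $w$ private states, to within a constant, is already as hard as an exponential-time computation in space $w^{1-\varepsilon}$.

\section*{Limitations}

The equalities and inclusions above are unconditional, but reading them as strict separations requires complexity assumptions such as $\PSPACE\ne\EXP$. The comparison with a single prover concerns unbounded provers without oracles. With efficient provers or human judgments, even shared-knowledge debate may have an advantage; see \citet{ckx2026} for single-prover results in that setting.

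The judge designs the signals. We do not show that the differences between two trained models have the structure required by Proposition~\ref{prop:two}. We also assume that an honest debater can run the computation, so the problem of obfuscated arguments studied by \citet{bc2025} and \citet{li2026} is outside our scope.

We have not optimized the constant $122$, and we do not know where between the two constants of Corollary~\ref{cor:entropy} the transition lies. Both constants refer to our error threshold of $2/5$. It also remains open whether the factor $1-\varepsilon$ in Theorem~\ref{thm:main}(ii) can be removed.

\end{document}
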